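# Counting the voltage-dependent states behind history-dependent recovery – lower bounds and a construction

Claude

*Autonomous unpublished manuscript*

After a depolarization of duration $t$, sodium channels recover from slow inactivation almost exponentially, with a time constant proportional to $t^D$. Soudry and Meir inferred from this, within a particular two-state model, that the recovery rate depends on voltage. We ask how much voltage dependence is needed in a general kinetic scheme. We count only the states whose exit rates depend on voltage, and allow any number of other states, with arbitrary residence times. To reproduce the law for $1\le t\le R$, with amplitude bounded below and sufficiently small error $\varepsilon$, a scheme needs at least a constant times $D\ln R\,\ln(1/\varepsilon)$ voltage-dependent states. For $D<1$, which includes the measured exponents, no further assumption is needed. For $D\ge1$ we assume either that channels do not inactivate at rest or that $\ln R\le\varepsilon^{-1/4}$. The bound is tight up to a factor depending on $D$: we construct a Markov scheme with that many states in total. For linear scaling we also find a threshold in the shape of the recovery curve. One voltage-dependent state can produce a power-law tail with any exponent below 1, whereas accurately reproducing an exponent above 1 requires at least of order $\ln R$ such states.

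**Keywords:** ion channels, slow inactivation, history-dependence, semi-Markov schemes, lower bounds, displacement rank

## INTRODUCTION

The time a sodium channel takes to recover from slow inactivation depends on how long it was depolarized. Toib et al. (1998) found that the time constant grows as $t^D$, for pulse durations $t$ from tens of milliseconds to minutes, with $D\approx0.8$ for NaII channels and $D\approx0.5$ for NaIIA channels. The usual explanation is a large space of inactivated states, into which the channel wanders further as the pulse goes on.

Soudry and Meir (2010) drew attention to a second feature of these data: each recovery curve is close to a single exponential. They reproduced this feature, with linear scaling, by letting a channel that has been inactivated for time $T$ recover at rate $c(V)/(T+t_0)$. Their fit requires $c<1$ during the pulse and $c>3$ after it, so they concluded that recovery is voltage dependent.

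This raises several questions. Does the conclusion hold outside their model? In that model the voltage acts on inactivated channels of every age. Could it act at just a few places, if the rest of the state space were rich enough? And how economically can the measured sublinear laws be reproduced?

In this work we count the states whose exit rates depend on voltage, and leave everything else unrestricted. At high accuracy, and under the conditions of Theorem 1, each decade of pulse durations requires a number of such states proportional to the number of digits of accuracy. An ordinary Markov scheme attains this order with all of its states counted. Thus infinitely many voltage-independent states, even non-Markovian ones, save at most a constant factor.

Section 'The Model' defines the setting. Section 'The Number of Sensing States' gives the lower bounds, and Section 'Reproduction of the Scaling Law' the matching construction. We then compare the results with earlier work and discuss their limits. All proofs are in Section 'Methods'.

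## RESULTS

### THE MODEL

#### Model description

A *scheme* has countably many states, each either available or inactivated. The voltage is either high ($H$) or at rest ($L$). There are two kinds of state.

- *Sensing states* are Markovian, and their exit rates may depend on the voltage. They form a finite set $S$, and we write $k=|S|$.
- In every other state, the residence time and the next state have an arbitrary joint distribution, which does not depend on the voltage.

We assume that only finitely many transitions occur in finite time. We assume nothing about the transition graph, the size of the rates, detailed balance or the initial distribution. A lower bound on $k$ is also a lower bound on the number of voltage-dependent rates.

#### The recovery experiment

The voltage is held high for time $t$ and then returned to rest. Let $F(t,s)$ be the probability that the channel is inactivated $s$ time units later. The shortest pulse is our unit of time. We say that recovery is exponential with error $\varepsilon$ over the range $R$ if

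$$\left|F(t,s)-a(t)\,e^{-s/\tau(t)}\right|\le\varepsilon\quad(1\le t\le R,\ s\ge0),\qquad \tau(t)=\tau_1t^D. \tag{1}$$

The amplitude $a(t)$ may be any measurable function with values in $[a_0,1]$, where $a_0>0$ is fixed.

### THE NUMBER OF SENSING STATES

#### A rank identity

Take an independent exponential time $Y$ with mean $y$. Compare adding it to the pulse with adding it to the recovery period:

$$\Delta(t,s)=\mathbb E F(t+Y,s)-\mathbb E F(t,s+Y).$$

The two protocols differ only for channels that visit a sensing state during the added time. This leads to the identity

$$\Delta(t,s)=\sum_{j\in S}w_j(t)\,d_j(s),\qquad w_j\ge0,\quad\sum_jw_j\le1,\quad|d_j|\le1. \tag{2}$$

So the observable kernel $\Delta$ has rank at most $k$, although $F$ itself may have infinite rank.

#### Exponential recovery

**Theorem 1.** *For all $D,\tau_1,a_0>0$ there is $\varepsilon_0>0$ with the following property. Suppose that a scheme satisfies Eq. 1 with $0<\varepsilon\le\varepsilon_0$ and $R\ge2$, and that at least one of these conditions holds:*

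*(i) $D<1$;*

*(ii) at rest there are no transitions from available to inactivated states;*

*(iii) $\ln R\le\varepsilon^{-1/4}$.*

*Then*

$$k\ \ge\ \frac{D}{20000}\,\ln R\,\ln\frac1\varepsilon .$$

Condition (ii) idealizes the requirement of Soudry and Meir that fresh inactivation be negligible during recovery.

Within a window of pulse durations whose ratio is a small power of $1/\varepsilon$, the bound follows from Eq. 2 and the quantitative linear independence of exponentials. The main difficulty is to show that different windows cannot share their sensing states. The reason is that a Markovian state does not record when it was entered. If a state leads quickly to very slow recovery, then short pulses can reach it only rarely, or they would be followed by slow recovery too. We can therefore charge each state to the window in which it first becomes likely to be visited.

#### Recovery curves of other shapes

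Growth with $R$ is not special to exponential curves. For linear scaling it is forced as soon as the tail exponent exceeds 1.

**Theorem 2.** *(a) Let $\varphi:(0,\infty)\to[0,1]$ be nonincreasing and not identically zero, with $\varphi(x)=O(x^{-c})$ for some $c>1$. There are $\varepsilon,\kappa,R_0>0$, depending only on $\varphi$, such that for $R\ge R_0$ every scheme satisfying*

$$|F(t,s)-\varphi(s/t)|\le\varepsilon\qquad(1\le t\le R,\ s>0) \tag{3}$$

*has $k\ge\kappa\ln R$.*

*(b) For each $0<c<1$ there is a curve $\varphi(x)\sim\mathrm{const}\cdot x^{-c}$ such that, for every $\varepsilon>0$, some scheme with $k=1$ satisfies Eq. 3 with $R=\infty$.*

### REPRODUCTION OF THE SCALING LAW

**Theorem 3.** *For every $D>0$ there is a constant $C_D$ with the following property. For all $\tau_1>0$, $R\ge2$ and $0<\varepsilon\le1/2$, some finite Markov scheme, started in its only available state, satisfies Eq. 1 with $a\equiv1$. Its total number of states and its number of voltage-dependent rates are both at most*

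$$C_D\,\ln R\,\ln\frac1\varepsilon .$$

*The scheme can be chosen to satisfy condition (ii). Alternatively, it can be chosen irreducible and in detailed balance at each voltage.*

Under any of conditions (i)–(iii), the least number of sensing states and the least size of a Markov scheme are therefore both of order $\ln R\,\ln(1/\varepsilon)$, for fixed $D$ and small $\varepsilon$.

The scheme contains a clock that runs during the pulse. A clock this small cannot measure $t$ to accuracy $\varepsilon$. Its state is instead used as a source of randomness, from which a recovery time with almost exactly the required distribution is sampled.

### RELATION TO PREVIOUS WORK

The closest work is Soudry and Meir (2010). Consider their model with $c_H<1<c_L$ and no inactivation at rest. By their Eq. 36, the age of inactivation divided by $t$ converges to a $\mathrm{Beta}(1-c_H,c_H)$ variable $B$. Hence

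$$F(t,xt)\to\mathbb E\left[\left(B/(B+x)\right)^{c_L}\right]\le x^{-c_L},$$

uniformly in $x$, since the curves are monotone and the limit falls continuously from 1 to 0. By Theorem 2, no scheme with finitely many sensing states follows this response closely for all long pulses.

They also consider a variant, their Eq. 52, in which $c$ is fixed at the moment of inactivation, and expect it to respond similarly to steps. That variant has $k=1$: its available state leads to one of two voltage-independent inactivated states. The two models therefore differ already in the pulse experiment. Our bounds likewise apply when the input only controls entry into a diffusive or non-Markovian inactivated pool, as in Gilboa et al. (2005) and Friedlander and Brenner (2009), who build on the diffusion picture of Millhauser et al. (1988).

Owen and Horowitz (2023) call the set $S$ the support of a perturbation. They show that its size bounds steady-state sensitivities such as Hill coefficients, a result extended by Fancher and Horowitz (2026). The low rank of the response to a single perturbed edge underlies "mutual linearity" (Harunari et al., 2024; Bebon and Speck, 2026; Zheng and Lu, 2026). To our knowledge, no earlier result bounds the support in terms of the range and accuracy of history-dependence.

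Several of our tools are borrowed. For a finite chain with rate matrices $Q_H,Q_L$, initial distribution $\nu$ and inactivated set $I$, Eq. 2 is an integrated form of

$$(\partial_t-\partial_s)F=\nu e^{tQ_H}(Q_H-Q_L)e^{sQ_L}\mathbf 1_I .$$

This is a displacement-rank identity in the sense of Kailath et al. (1979). A product of two logarithms is familiar as the numerical rank of Cauchy-type matrices (Beckermann and Townsend, 2017), and our Gram matrix estimate is classical. The clock resembles the counter of Morris (1978), and we read it through smallest random labels, as in Cohen (1997). The sampling step uses a theorem of Nacu and Peres (2005). Theorem 2(b) is a direct consequence of the Dynkin–Lamperti theorem.

## DISCUSSION

A large voltage-independent state space is enough to produce history-dependence. To produce history-dependence with accurately exponential recovery, the voltage must act on many states, with new ones at every timescale. Table 1 summarizes the results.

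**Table 1 | Sensing states required by different recovery laws.**

| Recovery law for $1\le t\le R$ | Sensing states | Conditions |
|---|---|---|
| Generalized arcsine curve in $s/t$, tail exponent $c<1$ | One suffices | Any $R$ and $\varepsilon$ |
| Nonzero monotone curve in $s/t$, tail exponent $c>1$ | At least $\kappa\ln R$ | Small $\varepsilon$, large $R$ |
| Exponential, $\tau\propto t^D$ | Of order $\ln R\,\ln(1/\varepsilon)$ | Small $\varepsilon$; (i), (ii) or (iii) |

The constants are not optimized, so the theorems do not give a useful numerical count at present experimental accuracy. The rank constraint in Eq. 2, however, is exact and can be tested on macroscopic recordings. It counts kinetic states, not voltage-sensor domains. The construction establishes what is possible and is not proposed as a molecular mechanism.

One regime remains open: $D\ge1$, with inactivation at rest and $\ln R>\varepsilon^{-1/4}$. There Theorem 1 can be applied to a shorter range, but we have not determined the optimal order.

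## METHODS

### FIRST VISITS TO SENSING STATES

Append the elapsed residence time to each non-sensing state. At each voltage $V\in\{H,L\}$ the channel is then a right-continuous strong Markov process $X$, with semigroup $P^V$. The two processes have the same law up to the first visit to $S$.

Let $\nu_t$ be the distribution after a pulse of length $t$, and let $h_s=P_s^L\mathbf 1_I$, where $I$ is the inactivated set. Then $F(t,s)=\nu_th_s$. For $Y$ exponential with mean $y$, put $U^V=\mathbb E P^V_Y$.

Starting from $\nu_t$, let $T\in[0,\infty]$ be the time until the first visit to $S$, and define

$$w_j(t)=\mathbb E\left[e^{-T/y};\ \text{that visit is to } j\right].$$

These weights are the same at both voltages and are nondecreasing in $y$. By the strong Markov property and the lack of memory of $Y$,

$$\nu_tU^Vh_s=\mathbb E_{\nu_t}[h_s(X_Y);\,Y<T]+\sum_jw_j(t)\,U^Vh_s(j).$$

The first term on the right is nonnegative and does not depend on $V$. The left side equals $\mathbb EF(t+Y,s)$ for $V=H$ and $\mathbb EF(t,s+Y)$ for $V=L$. Subtracting proves Eq. 2, with

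$$d_j(s)=U^Hh_s(j)-U^Lh_s(j).$$

Dropping the first term gives

$$\sum_jw_j(t)\,U^Lh_s(j)\le\mathbb EF(t,s+Y). \tag{4}$$

For $B\subset S$, let $T_B$ be the first time $u\ge1$ at which $X_u\in B$ under sustained high voltage. From the definition of the weights,

$$\sum_{j\in B}w_j(t)\le\mathbb P(T_B\le t')+e^{-(t'-t)/y}\qquad(1\le t\le t'). \tag{5}$$

Finally, let $g\ge0$ be bounded, and suppose that $U^Hg\ge\eta>0$ on $B$. Stopping at $T_B$ gives $\nu_1U^Hg\ge\eta\,\mathbb E e^{-(T_B-1)/y}$. Hence

$$\mathbb P(T_B\le y)\le\frac e\eta\,\nu_1U^Hg. \tag{6}$$

### A SINGLE WINDOW OF PULSE DURATIONS

In this section and the next we assume Eq. 1 and write

$$\Lambda=\ln(1/\varepsilon),\qquad M=\varepsilon^{-1/(100\max(1,D))}.$$

All inequalities are for $\varepsilon$ small in terms of $D,\tau_1,a_0$ only.

**Lemma 1.** *Let $1\le y\le b$ and $2b\le b'\le\min(My,R)$. Equip functions on $J=[\tau(b),\tau(b)+\Lambda\tau(b')]$ with the root-mean-square norm. Suppose that $\Delta(t,\cdot)$ is within $\varepsilon^{1/5}$ of a finite-dimensional space $\mathcal V$ for every $t\in[b,b']$. Then*

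$$\dim\mathcal V\ge D\Lambda\ln(b'/b)/400 .$$

The proof has two steps.

#### Isolating one exponential

Let $\mathcal V'$ be the span of $\mathcal V$ and $e^{-s/\tau(b)}$. We show that

$$\operatorname{dist}\left(e^{-s/\tau(u)},\mathcal V'\right)\le\varepsilon^{0.08}\qquad(b\le u\le\sqrt{bb'}). \tag{7}$$

Put $\ell=\varepsilon^{0.1}y$. Then $u+\ell\le b'$ and $\tau(u+\ell)\le2\tau(u)$. Define $\psi$ on $[b,u+\ell]$ by

$$\psi-\tau\psi'=K\,\mathbf 1_{[u,u+\ell]},\qquad\psi(u+\ell)=0,\qquad K=\frac{y+\tau(u)}{y\ell}.$$

On $[u,u+\ell]$ we have $\psi(t)=K\left(1-\exp\left(-\int_t^{u+\ell}dv/\tau(v)\right)\right)$, which decreases. On $[b,u]$ the function is positive and increases. Its maximum is

$$\psi(u)\le K\min(1,\ell/\tau(u))\le1/\ell+1/y\le2/\ell .$$

Thus $\int\psi\le2M\varepsilon^{-0.1}$. The signed measure

$$\chi(dt)=(\psi+y\psi')\,dt+y\psi(b)\,\delta_b(dt)$$

has total variation at most $(b'+2y)\psi(u)\le4M\varepsilon^{-0.1}$.

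For bounded measurable $\Phi$, the function $\bar\Phi(t)=\mathbb E\Phi(t+Y)$ satisfies $\bar\Phi-y\bar\Phi'=\Phi$ almost everywhere. Integration by parts gives $\int\bar\Phi\,d\chi=\int\psi\Phi\,dt$. Therefore

$$\int\Delta(t,s)\,\chi(dt)=\int\psi(t)F(t,s)\,dt-\int\mathbb EF(t,s+Y)\,\chi(dt).$$

Only pulse durations in $[b,b']$ occur on the right. Substituting Eq. 1 there makes an error of at most $6M\varepsilon^{0.9}$. We have $\mathbb Ee^{-Y/\tau}=\tau/(\tau+y)$ and

$$\psi-(\psi+y\psi')\frac{\tau}{\tau+y}=\frac{y(\psi-\tau\psi')}{\tau+y}.$$

So the substitution yields a multiple of $e^{-s/\tau(b)}$ plus

$$\int_u^{u+\ell}a(t)\,\frac{y+\tau(u)}{\ell\,(y+\tau(t))}\,e^{-s/\tau(t)}\,dt .$$

The weight multiplying the exponential is positive, with total mass at least $a_0/2$. Each exponential in the integral is uniformly within $D\varepsilon^{0.1}$ of $e^{-s/\tau(u)}$. Also, $\int\Delta\,d\chi$ is within $4M\varepsilon^{0.1}$ of $\mathcal V$. The distance in Eq. 7 is therefore at most

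$$\frac2{a_0}\left(4M\varepsilon^{0.1}+6M\varepsilon^{0.9}\right)+D\varepsilon^{0.1}\le\varepsilon^{0.08}.$$

#### Counting independent exponentials

Set $\delta=100/\Lambda$ and $q=\lfloor D\ln(b'/b)/(2\delta)\rfloor$, so that $1\le q\le\Lambda^2$. The numbers $\sigma_n=\tau(b)e^{n\delta}$, $0\le n\le q$, are values of $\tau$ on $[b,\sqrt{bb'}]$. In $L^2[\tau(b),\infty)$ consider the unit vectors

$$e_n(s)=\sqrt{2/\sigma_n}\;e^{-(s-\tau(b))/\sigma_n}.$$

Extend the functions in $\mathcal V'$ by zero. The part of $e_n$ outside $J$ has norm at most $\varepsilon$, and $|J|/\sigma_n\le\Lambda M^D$. By Eq. 7,

$$\operatorname{dist}(e_n,\mathcal V')\le e\sqrt{2\Lambda M^D}\,\varepsilon^{0.08}+\varepsilon\le\varepsilon^{0.07}.$$

On the other hand,

$$\langle e_n,e_{n'}\rangle=\operatorname{sech}\frac{(n-n')\delta}2=\int_{\mathbb R}\operatorname{sech}(\pi\omega)\,e^{i\omega(n-n')\delta}\,d\omega .$$

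If $\sum c_n^2=1$, restricting the integral to $|\omega|\le\pi/\delta$ and using Parseval's identity gives

$$\Big\|\sum c_ne_n\Big\|^2\ge\frac{2\pi}\delta\operatorname{sech}\frac{\pi^2}\delta\ge\varepsilon^{0.1}.$$

If $\dim\mathcal V'\le q$, some such combination is orthogonal to $\mathcal V'$. Its squared norm is then at most $(q+1)\varepsilon^{0.14}<\varepsilon^{0.1}$, a contradiction. Hence $\dim\mathcal V\ge q\ge D\Lambda\ln(b'/b)/400$. ∎

### ADDING UP THE WINDOWS

We now prove Theorem 1. If $R\le M$, apply Lemma 1 with $y=b=1$, $b'=R$ and $\mathcal V$ spanned by the $k$ functions $d_j$.

Otherwise let $m=\lfloor\ln R/\ln M\rfloor$, so that $m\ln M\ge\frac12\ln R$. We may assume $k\le m\Lambda^2$, because $m\Lambda^2\ge D\Lambda\ln R$. Put $y_n=M^n$. For $0\le n<m$, window $n$ has parameters

$$y=y_n,\qquad b=b_n=M^{n+1/2},\qquad b'=b_n'=M^{n+3/4}.$$

Denote its interval, weights and functions by $J_n$, $w^n_j$ and $d^n_j$. Let $g_n^V(j)$ be the average of $U^Vh_s(j)$ over $s\in J_n$, with $y=y_n$, and set

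$$B_n^V=\{j\in S:g_n^V(j)>\varepsilon^{1/2}\}.$$

Since $d_j(s)^2\le U^Hh_s(j)+U^Lh_s(j)$, the root-mean-square norm on $J_n$ satisfies

$$\|d_j^n\|\le\sqrt2\,\varepsilon^{1/4}\qquad(j\notin B_n^H\cup B_n^L). \tag{8}$$

It remains to control the two exceptional sets. Our error estimates must not grow with the total number of sensing states, since $R$ may be arbitrarily large.

#### States that lead to slow recovery during the pulse

Let $s\in J_n$. Separating the event $Y>\Lambda y_n$, and using $(1+\Lambda)y_n\le R$, we obtain

$$\mathbb EF(1+Y,s)\le2\varepsilon+\exp\left(-\left(M^{1/2}/(1+\Lambda)\right)^D\right)\le3\varepsilon .$$

Apply Eq. 6 with $g$ the average of $h_s$ over $J_n$. This gives

$$\mathbb P(T_{B_n^H}\le y_n)\le\alpha,\qquad\alpha=9\varepsilon^{1/2}. \tag{9}$$

Let $\pi_j(n)=\mathbb P(T_{\{j\}}\le y_n)$, which is nondecreasing in $n$. Define

$$C_n=\{j:\pi_j(n)\le\alpha<\pi_j(n+1)\},\qquad z_n=\frac1\alpha\sum_{j:\ \pi_j(n+1)\le\alpha}\big(\pi_j(n+1)-\pi_j(n)\big).$$

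The sets $C_n$ are disjoint. Each state contributes at most 1 to $\sum_nz_n$, so $\sum_nz_n\le k$.

By Eq. 9, every $j\in B_n^H\setminus C_n$ has $\pi_j(n+1)\le\alpha$. If this set is visited by time $y_{n+1}$, then either it is visited by time $y_n$, or one of its states has its first visit in $(y_n,y_{n+1}]$. The probability is thus at most $\alpha(1+z_n)$. By Eq. 5,

$$\sum_{j\in B_n^H\setminus C_n}w_j^n(t)\le\alpha(1+z_n)+\varepsilon\qquad(b_n\le t\le b_n'). \tag{10}$$

#### States that recover slowly at rest

We claim that there are disjoint sets $C_n'\subset S$, for $\lfloor m/2\rfloor\le n<m$, such that

$$\sum_{j\in B_n^L\setminus C_n'}w_j^n(t)\le2\varepsilon^{1/4}\qquad(b_n\le t\le b_n'). \tag{11}$$

This is the only step that uses conditions (i)–(iii).

Under (ii) or (iii), take $C_n'=B_n^L\setminus\bigcup_{n<v<m}B_v^L$. For $v>n$ and $t\in[b_n,b_n']$, the inequality $w_j^n\le w_j^v$ and Eq. 4 give

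$$\sum_jw_j^n(t)\,g_v^L(j)\le\sup_{s\ge\tau(b_v)}F(t,s)\le\varepsilon+\exp(-M^{3D/4})\le2\varepsilon .$$

So each $B_v^L$ with $v>n$ has $w^n(t)$-weight at most $2\varepsilon^{1/2}$.

Under (iii) there are at most $m\le\varepsilon^{-1/4}$ such sets, and Eq. 11 follows.

Under (ii), $h_s$ is nonincreasing in $s$. Since $J_v=M^{vD}J_0$ and $y_v=M^v$, the quantity $g_v^L(j)$ is nonincreasing in $v$. The sets $B_v^L$ are then nested, and Eq. 11 follows again.

Under (i) we may assume that (iii) fails. Then $m\ge\varepsilon^{-1/4}/\Lambda$, so $(1-D)n\ge102$ for all $n\ge\lfloor m/2\rfloor$. For $t\in[b_n,b_n']$ and $s\ge0$,

$$\mathbb EF(t,s+Y)\le\varepsilon+\tau(t)/y_n\le\varepsilon+\tau_1M^{-101}\le2\varepsilon .$$

By Eq. 4, the whole set $B_n^L$ has weight at most $2\varepsilon^{1/2}$. We take $C_n'=\emptyset$.

#### Choosing a window

There are at least $m/2$ windows with $\lfloor m/2\rfloor\le n<m$. One of them satisfies

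$$|C_n|+|C_n'|+z_n\le6k/m\le6\Lambda^2 .$$

In this window, let $\mathcal V$ be spanned by the $d_j^n$ with $j\in C_n\cup C_n'$. By Eqs 2, 8, 10 and 11, for every $t\in[b_n,b_n']$,

$$\operatorname{dist}(\Delta(t,\cdot),\mathcal V)\le(2+\sqrt2)\,\varepsilon^{1/4}+\alpha(1+6\Lambda^2)+\varepsilon\le\varepsilon^{1/5}.$$

Lemma 1 gives $6k/m\ge D\Lambda\ln M/1600$. Hence $k\ge D\Lambda\ln R/19200$, which proves Theorem 1. ∎

### THE THRESHOLD IN THE TAIL EXPONENT

#### The case $c>1$

Implied constants here depend only on $\varphi$. Choose $x_0$ with $\varphi(x_0)>0$ and a positive integer $n$ with $\varphi(x_0+n)\le\varphi(x_0)/2$. Put $\beta=\varphi(x_0)/(2n)$. For each positive integer $K$, telescoping gives an $x\ge x_0$ with

$$\varphi(x)-\varphi(x+1/K)\ge\beta/K .$$

Take $\varepsilon=K^{-c}$, with $K$ to be chosen large. Let $y\ge1$ satisfy $2Ky\le R$, and put $t=Ky$ and $s=xt$. By Eq. 3 and monotonicity of $\varphi$,

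$$\mathbb EF(t+Y,s)\ge\varphi(x)-\varepsilon-e^{-K},\qquad\mathbb EF(t,s+Y)\le\varphi(x)-\frac\beta{eK}+\varepsilon .$$

Let $G(u)\in[0,1]$ be the largest value of $U^Hh_s(j)$ among the sensing states visited during $[1,u]$ at high voltage, or 0 if there are none. By Eq. 2 and the definition of the weights,

$$\frac\beta{eK}-O(K^{-c})\le\Delta(t,s)\le\sum_jw_j(t)\,U^Hh_s(j)\le\mathbb EG(2Ky)+e^{-K}.$$

The tail assumption gives

$$\nu_1U^Hh_s\le\varepsilon+e^{-K}+\mathbb E\,\varphi\!\left(\frac{x_0Ky}{y+Y}\right)=O(K^{-c}).$$

By Eq. 6, $\mathbb P(G(y)>\eta)\le\min(1,O(K^{-c})/\eta)$. Integrating over $0<\eta<1$ yields $\mathbb EG(y)=O(K^{-c}\ln K)$.

Since $c>1$, we can fix $K$ so large that $\mathbb E[G(2Ky)-G(y)]\ge\beta/(3K)$ for every admissible $y$. Thus, with probability at least $\beta/(3K)$, some $T_{\{j\}}$ lies in $(y,2Ky]$. There are only $k$ such times. Summing over $y=1,2K,(2K)^2,\dots$ gives

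$$k\ge\frac\beta{3K}\left\lfloor\frac{\ln R}{\ln 2K}\right\rfloor ,$$

which proves Theorem 2(a).

#### The case $c<1$

Take one available state, left at rate 1 at high voltage and at rate 0 at rest. Take one inactivated state, whose residence time exceeds $u$ with probability $(1+u)^{-c}$. At high voltage the recovery times form a renewal process whose inter-arrival tail is asymptotic to $u^{-c}$.

For such a process, the Dynkin–Lamperti theorem (Feller, 1971, Section XIV.3) states that the residual time at $t$, divided by $t$, converges in law to the density $\pi^{-1}\sin(\pi c)\,x^{-c}(1+x)^{-1}$ on $(0,\infty)$. The probability of being available tends to zero by the key renewal theorem, since the mean cycle length is infinite. Therefore

$$F(t,xt)\to\varphi(x)=\frac{\sin\pi c}\pi\int_x^\infty\frac{dv}{v^c(1+v)} .$$

The convergence is uniform in $x$ because the limit law is continuous. Rescaling time proves Theorem 2(b). ∎

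### CONSTRUCTION OF THE MARKOV SCHEME

We use the following result of Nacu and Peres (2005, Theorem 2 and Proposition 21).

*Let $f$ be real analytic on a closed interval contained in $(0,1)$, with values in $(0,1)$. There is an algorithm that turns independent tosses of a coin with unknown bias $q$ in this interval into one toss with bias exactly $f(q)$. The number of tosses used has an exponential tail, uniformly in $q$.*

Let $r=\lceil C\ln(1/\varepsilon)\rceil$, with $C$ large in terms of $D$, and let $l_*=\lceil\log_2R\rceil+1$.

#### The clock

The clock has states $0,1,\dots,N$, where $N=16r(l_*+1)$, and starts at 0. For $i<N$ it moves from $i$ to $i+1$ at rate $\lambda_i=16r\,2^{-l}$, where $l=\lfloor i/(16r)\rfloor$ is the *level* of $i$.

**Lemma 2.** *There is a randomized map on clock states, not depending on $t$, with the following property. Applied to the state at any time $t\in[1,R]$, its output is within total variation distance $2e^{-r/2}$ of $2r$ independent exponential variables with rate $t$.*

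*Proof.* In state $i$, draw independent labels $Z_j$, uniform on $[0,\lambda_j]$, for $0\le j<i$. Output the successive spacings of the $2r$ smallest labels, starting from zero. If $i<2r$, output any fixed positive vector.

To analyze this map, take a unit-rate Poisson process of points $(u,z)$ in the positive quadrant. In state $j$, let the clock jump at the next time $u$ at which there is a point with $z\le\lambda_j$, and set $Z_j=z$. This gives the correct clock. The labels are independent and uniform, and are independent of the jump times.

Let $l=\lceil\log_2t\rceil+1$, so that $2t\le2^l<4t$. The time spent in level $l$ is a sum of $16r$ independent, identically distributed exponentials with total mean $2^l$. By Chernoff's bound it exceeds $t$ except with probability at most $e^{-r}$. In that case the clock rate exceeds $4r/t$ throughout $[0,t]$, so every point in $[0,t]\times[0,4r/t]$ supplies a label.

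The number of points in this rectangle is Poisson with mean $4r$, and is at least $2r$ except with probability at most $e^{-r/2}$. When both events occur, the $2r$ smallest labels are the $2r$ lowest heights in the strip $u\le t$. The heights in that strip form a Poisson process of rate $t$. ∎

#### Sampling a recovery time

Suppose we are given independent exponentials $E_1,\dots,E_{2r}$ with rate $t\in[1,R]$. Put

$$\hat t=r/(E_1+\dots+E_r),\qquad l=\lfloor\log_2\hat t\rfloor .$$

Except with probability exponentially small in $r$, we have $t/2\le\hat t\le2t$. Then $-1\le l\le l_*$ and $1/2\le t2^{-l}\le4$. Condition on such a value of $\hat t$.

The events $E_{r+i}>2^{-l}$, $1\le i\le r$, are independent tosses with bias $q=\exp(-t2^{-l})\in[e^{-4},e^{-1/2}]$. On this interval the function

$$f(q)=\tfrac12\left(2\ln(1/q)\right)^{-D}=\tfrac12\left(2^{l-1}/t\right)^D$$

is analytic, with values in $[8^{-D}/2,\,1/2]$. Run the Nacu–Peres algorithm repeatedly until the first success, and let $\Gamma$ be the number of runs. With an unlimited supply of tosses, $\Gamma$ is geometric with parameter $f(q)$.

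Fix $\rho\in(0,1)$ small in terms of $D$. The probability that $\Gamma>\lfloor\rho r\rfloor$ is exponentially small in $r$. By Chernoff's bound and the uniform tail estimate, so is the probability that $\lfloor\rho r\rfloor$ runs use more than $r$ tosses.

We output $(l,\Gamma)$ if $-1\le l\le l_*$, $\Gamma\le r$ and the $r$ tosses suffice. Otherwise we output $(0,1)$. Composing this rule with Lemma 2 assigns to each clock state $i$ a distribution $W_i$ on pairs $(l,n)$, with $-1\le l\le l_*$ and $1\le n\le r$. These distributions do not depend on $t$.

Set $\beta_l=2^{1+D(1-l)}/\tau_1$. A sum of $\Gamma$ independent exponentials with rate $\beta_l$ is exponential with rate

$$\beta_lf(q)=1/(\tau_1t^D),$$

whichever admissible value of $l$ occurred.

Now draw $(l,n)$ from $W_i$, where $i$ is the clock state at time $t$, and sum $n$ independent exponentials with rate $\beta_l$. For $C$ large, the result is within total variation distance $\varepsilon/8$ of an exponential with mean $\tau(t)$, uniformly for $1\le t\le R$.

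#### Connecting the states

Clock state 0 is the only available state. For each $-1\le l\le l_*$, add a ladder

$$(l,r)\to(l,r-1)\to\dots\to(l,1)\to0$$

with all rates equal to $\beta_l$. For each clock state $i\ge1$, add a relay state $i'$ that jumps to $(l,n)$ at rate $\Omega W_i(l,n)$. Only the following rates depend on voltage:

- $0\to1$ has rate $\lambda_0$ at high voltage and rate 0 at rest;
- $i\to i'$ has rate 0 at high voltage and rate $\Omega$ at rest.

At the end of the pulse the clock is still at 0 with probability at most $e^{-16r}\le\varepsilon/8$. Otherwise it advances again before entering a relay with probability at most $16r/\Omega$. Passage through the relay adds a delay of mean at most $2/\Omega$, and $e^{-s/\tau(t)}$ is $1/\tau_1$-Lipschitz in $s$. For large $\Omega$, Eq. 1 therefore holds with $a\equiv1$ and error $\varepsilon/2$.

The scheme satisfies condition (ii). It has $2N+1+r(l_*+2)$ states and $N+1$ voltage-dependent rates. Both numbers are $O(r\ln R)$.

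#### Imposing detailed balance

Assign heights $\phi_V$ as follows. State 0 has height 0, ladder state $(l,n)$ has height $n$, and relays have height $r+1$. Clock state $i\ge1$ has height $-i$ at high voltage and $N+r+2-i$ at rest.

Every transition present at voltage $V$ lowers $\phi_V$. Each voltage-independent transition lowers it by the same amount at both voltages. For a transition with rate $\lambda$ and drop $d$, add the reverse transition with rate $\lambda\xi^d$, where $\xi>0$ is small. At each voltage the chain is now irreducible and reversible, with equilibrium $\mu_V\propto\xi^{\phi_V}$. The number of voltage-dependent rates doubles.

As $\xi\to0$, the response $F_\xi$ converges to the previous response $F_0$ uniformly on $[1,R]\times[0,s_0]$, for every $s_0$. Also $\mu_L(0)\to1$. Reversibility gives $P^L_u(0,0)\ge\mu_L(0)$ for all $u$, so

$$F_\xi(t,s)\le F_\xi(t,s_0)+1-\mu_L(0)\qquad(s\ge s_0).$$

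Since $F_0(t,s)\to0$ as $s\to\infty$, uniformly in $t$, the convergence is uniform for all $s\ge0$. For small $\xi$, Eq. 1 holds with error $\varepsilon$. This proves Theorem 3. ∎

## REFERENCES

Bebon, R., and Speck, T. (2026). Mutual linearity is a generic property of steady-state Markov networks. arXiv:2602.20321.

Beckermann, B., and Townsend, A. (2017). On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38, 1227–1248.

Cohen, E. (1997). Size-estimation framework with applications to transitive closure and reachability. *J. Comput. Syst. Sci.* 55, 441–453.

Fancher, S., and Horowitz, J. (2026). Topological building blocks of nonequilibrium response. arXiv:2607.12096.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd Edn. New York, Wiley.

Friedlander, T., and Brenner, N. (2009). Adaptive response by state-dependent inactivation. *Proc. Natl. Acad. Sci. U.S.A.* 106, 22558–22563.

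Gilboa, G., Chen, R., and Brenner, N. (2005). History-dependent multiple-time-scale dynamics in a single-neuron model. *J. Neurosci.* 25, 6479–6489.

Harunari, P. E., Dal Cengio, S., Lecomte, V., and Polettini, M. (2024). Mutual linearity of nonequilibrium network currents. *Phys. Rev. Lett.* 133, 047401.

Kailath, T., Kung, S.-Y., and Morf, M. (1979). Displacement ranks of matrices and linear equations. *J. Math. Anal. Appl.* 68, 395–407.

Millhauser, G. L., Salpeter, E. E., and Oswald, R. E. (1988). Diffusion models of ion-channel gating and the origin of power-law distributions from single-channel recording. *Proc. Natl. Acad. Sci. U.S.A.* 85, 1503–1507.

Morris, R. (1978). Counting large numbers of events in small registers. *Commun. ACM* 21, 840–842.

Nacu, Ş., and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* 15, 93–115.

Owen, J. A., and Horowitz, J. M. (2023). Size limits the sensitivity of kinetic schemes. *Nat. Commun.* 14, 1280. arXiv:2112.07777.

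Soudry, D., and Meir, R. (2010). History-dependent dynamics in a generic model of ion channels – an analytic study. *Front. Comput. Neurosci.* 4, 3. arXiv:0912.4060.

Toib, A., Lyakhov, V., and Marom, S. (1998). Interaction between duration of activity and time course of recovery from slow inactivation in mammalian brain Na⁺ channels. *J. Neurosci.* 18, 1893–1903.

Zheng, J., and Lu, Z. (2026). Mutual linearity in and out of stationarity for Markov jump processes: a trajectory-based approach. arXiv:2604.06162.
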